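# Reconnaissance on a Roadmap among Independent Random Walkers Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reconnaissance and Planning (RP) algorithm for safe reinforcement learning first looks for a policy of least danger and then uses its threat function to restrict a reward-seeking agent. Among many moving obstacles, the first step is replaced by a heuristic policy and a sum of single-obstacle threats. We show how little any efficient improvement of this step can guarantee. In our model, the agent moves on an explicitly given directed roadmap for a finite horizon. The obstacles are fully observed, independent, identical random walkers in equilibrium. For every fixed $\varepsilon\in(0,1/2)$, it is PSPACE-hard to tell whether the least collision probability is at most $\varepsilon$ or at least $1-\varepsilon$. The hard instances have slow walkers confined to mazes in the planar grid. Unless PSPACE has polynomial-size circuits, unlimited offline training does not help a policy of polynomial size. On general graphs, under the Exponential Time Hypothesis, the same task needs time $n^{\Omega(N)}$ for instances of size $n$ with $N$ walkers. This matches dynamic programming up to a constant factor in the exponent.

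**Keywords:** safe reinforcement learning · threat functions · random walks · hardness of approximation

## 1 Introduction

An agent that shares its workspace with moving obstacles must keep its probability of collision below a prescribed level. Maeda et al. [1] handle such constraints in two stages. A reconnaissance MDP (R-MDP) yields a baseline policy and its threat function, the expected future danger of each state-action pair. A planning MDP (P-MDP) then maximizes reward over actions of small threat. If the constraint can be met at all and the R-MDP is solved exactly, every policy of the P-MDP is safe [1, Corollary 3].

With $N$ obstacles, the R-MDP has exponentially many states. The approximate RP algorithm therefore takes a baseline that ignores the obstacles and bounds its threat by a sum of $N$ single-obstacle threats [1, Theorem 3]. This works well in the Jam navigation task of [1], but it gives up the guarantee of finding a safe policy whenever one exists.

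One might hope to recover part of that guarantee with better baselines, terms for small groups of obstacles, or a large learned threat function. The obstacles in Jam are benign: they are copies of one random process, and they neither coordinate nor react to the agent. The classical PSPACE-hardness proofs for planning against nature do not cover this situation, because they let the agent influence the environment or control what it observes [2, 3, 4, 5].

We show that this hope fails in the worst case. Our obstacles are independent random walks started from their uniform stationary distribution, and our agent follows a given directed roadmap. We prove three results.

1. It is PSPACE-hard to distinguish least collision probability at most $\varepsilon$ from at least $1-\varepsilon$, even in the planar grid.
2. There is one explicit sequence of planar environments whose least collision probability tends to $0$. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, every polynomial-size family of policies collides with probability tending to $1$ along a subsequence.
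3. On general graphs, under the Exponential Time Hypothesis (ETH), the exponent of the running time must grow linearly in $N$, as it does for dynamic programming over all obstacles jointly.

Our walkers are slow and are confined to separate mazes, and the roadmap is part of the construction. We make no claim about the open room and the particular vehicle used in Jam.

The proof turns the agent into the prover of an interactive proof [6, 7, 8]. The difficulty is that the roadmap can store only a few of the verifier's random challenges, so the walkers must store the rest. A challenge should be unpredictable shortly before it is issued and readable long afterwards. In equilibrium, however, the configuration $X_t$ is reversible, so $(X_t,X_{t+h})$ and $(X_t,X_{t-h})$ have the same law. Anything about time $t$ that can be read $h$ steps later can be predicted equally well $h$ steps earlier. We therefore give up issuing challenges on a schedule. They change at times chosen by the walkers, the geometry gives advance warning of each change, and the agent must carry its claim across every change.

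Section 2 defines the model. Section 3 states the results, and Section 4 gives the construction. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

An *instance* consists of the following data.

- **Walkers.** There are an undirected graph $G=(V,E)$, a number $N$, and a rational rate $p>0$ with $p\deg(v)\le 1$ for all $v$. The $N$ walkers start at independent uniform vertices and move independently. In each step, a walker *jumps* along each incident edge with probability $p$, and otherwise stays where it is.
- **Roadmap.** The agent's states are the nodes of a directed graph with a start node. Its actions are the outgoing edges, of which every node has at least one. Each node has a *location*, in $V$ or outside it. Several nodes may share a location, as states that differ only in speed or heading do.
- **Horizon.** The episode lasts $T$ steps.

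Both graphs are listed explicitly, and $N$ and $T$ are written in unary. We write $n$ for the total size. The walk has a symmetric transition matrix, so it is reversible and the uniform start is stationary.

An instance is *planar* if $G$ is an induced subgraph of the grid $\mathbb Z^2$, all locations lie in $\mathbb Z^2$, and each action moves the agent by at most one cell.

The agent observes every walker at every time. A *collision* occurs when its location is occupied by a walker. For a policy $\pi$, possibly randomized and history-dependent, put

$$D(\pi)=\Pr\nolimits^{\pi}[\text{a collision occurs by time }T],\qquad D^*=\min_\pi D(\pi).$$

As in Jam, a collision ends the episode. Until then, the dynamics factor as in Assumption 1 of [1]. Thus $D^*$ is the optimal value of the undiscounted R-MDP. A danger discount $\beta\ge 1-\varepsilon/T$ changes each policy's value by at most $\varepsilon$.

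Backward induction computes $D^*$ in time $|V|^N n^{O(1)}$ if expectations are taken one walker at a time. Evaluating the same recursion depth-first uses polynomial space.

## 3 Theory

For $\varepsilon\in(0,1/2)$, the *$\varepsilon$-gap problem* is to decide whether $D^*\le\varepsilon$ or $D^*\ge1-\varepsilon$, given that one of the two holds.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1/2)$, the $\varepsilon$-gap problem is PSPACE-hard on planar instances.*

This limits both products of reconnaissance, the threat bound and the baseline policy.

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$ and consider planar instances.*

*(i) Unless $\mathrm{NP}=\mathrm{PSPACE}$, no sound system of polynomial-size certificates, checkable in polynomial time, proves $D^*<1-\varepsilon$ for all instances with $D^*\le\varepsilon$.*

*(ii) Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no randomized polynomial-time controller, given the instance, has collision probability at most $1-2\varepsilon$ on all instances with $D^*\le\varepsilon$.*

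Part (i) covers every polynomial-time upper bound on $D^*$, including any efficient refinement of the single-obstacle sum.

A learned threat function can be reused [1], so one might accept very expensive training if its result is cheap to run. The next theorem allows unlimited training.

**Theorem 2.** *There are planar instances $I_\ell$, for $\ell\ge3$, constructible in time polynomial in $\ell$ and satisfying $D^*(I_\ell)\le1/\ell$, with the following property. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, every family of policies $\pi_\ell$ computed by randomized circuits of polynomial size has $D(\pi_\ell)\ge1-2/\ell$ for infinitely many $\ell$.*

An RP agent whose threat function and reward-seeking policy are polynomial-size networks of finite precision is such a family.

Our third result determines the cost of each additional obstacle.

**Theorem 3.** *Assume ETH and fix $\varepsilon\in(0,1/2)$. There is $\alpha>0$ such that, for every sufficiently large fixed $N$, no deterministic algorithm solves the $\varepsilon$-gap problem with $N$ walkers on general graphs in time $O(n^{\alpha N})$.*

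All three theorems follow from one embedding. Let $\mathbb F$ be a field of prime order $q$. For a polynomial $f$ in $m$ variables and $x\in\mathbb F^m$, let $f|_{x,j}$ be the univariate polynomial obtained by fixing all variables except the $j$th to their values in $x$.

**Definition 1 (chain).** A *chain* with positive integer parameters $(m,M,d,\Lambda)$ is a sequence $f_0,\dots,f_M\in\mathbb F[x_1,\dots,x_m]$, of degree at most $d$ in each variable, with two properties.

1. For $1\le i\le M$, there are an index $j_i$ and a map $O_i$ such that $f_{i-1}(x)=O_i(x_{j_i},f_i|_{x,j_i})$ for all $x\in\mathbb F^m$.
2. The polynomial $f_M$ is a product of $\Lambda$ factors, each depending on at most three variables.

A chain is specified by the indices $j_i$ and by tables of the factors and the maps $O_i$. The second argument of $O_i$ ranges over univariate polynomials of degree at most $d$.

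**Theorem 4.** *Take a chain, a factorization $m=Nk$, a nonempty set $Y\subseteq\mathbb F$, and $\varepsilon$ with $1/\varepsilon$ a positive integer. Suppose that*

$$q\ge1400\,d\,m^2M/\varepsilon^2.\tag{1}$$

*In time $(\Lambda q^{k+d})^{O(1)}$ one can construct an instance with $N$ walkers, planar if $k=1$, whose first action announces an element $y_0\in Y$. The initial positions determine an event $\mathcal E$ and a vector $x^0\in\mathbb F^m$, and the following hold.*

*(a) If $f_0(x)\in Y$ for all $x$, then $D^*\le\varepsilon$.*

*(b) Every policy satisfies $1-D(\pi)\le\varepsilon+\Pr^\pi[\mathcal E\text{ and }y_0=f_0(x^0)]$.*

## 4 An R-MDP that Verifies a Computation

We now construct the instance of Theorem 4. Set

$$\delta=\frac\varepsilon5,\quad B=\frac{N^2}\delta,\quad K=\frac{7kM}\delta,\quad w=\frac{32m^2Kq^2}\delta,\quad A=w^2,\quad L=2q(w+1).$$

These choices give

$$L/A\le4q/w,\qquad L\ge 2q^2,\qquad L\ge 2w,\qquad A\ge kL,\qquad A\ge4qL.\tag{2}$$

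### 4.1 Storing field elements in random walkers

The graph $G$ consists of $B$ disjoint copies of one maze, which we call a *pen*. A pen has three kinds of parts.

- For each $r\in\mathbb F^k$ there is a *room* $\mathrm{Room}(r)$. It is a $w\times w$ grid, one corner of which is its *door*.
- For each axis-parallel line in $\mathbb F^k$ there is a *hub*, a path of $2q-1$ vertices. Its odd-numbered vertices correspond to the $q$ points of the line. The hub's *direction* is the coordinate that varies along the line.
- For each line and each point $r$ on it, a *corridor* of $L$ edges joins the corresponding hub vertex to the door of $r$. The corridor's *gate* is its vertex at distance two from the hub.

The maximum degree is at most $\Delta=k+3$.

For $k=1$ the pen fits in the grid. Put the hub on the cells $(0,0),\dots,(2q-2,0)$. Corridor $r\in\{0,\dots,q-1\}$ runs up from $(2r,0)$ to height $(q-r)(w+1)$, and then right until it has $L$ edges. Its endpoint is the lower left corner of its room. The rooms lie to the right of all vertical segments, in horizontal bands separated by one row, so no unwanted adjacency arises. We place the pens side by side with gaps. Row $-1$, which is outside $G$, is a service road for the agent.

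A walker's *value* is the label of the last room it visited, or $0$ if it has visited none. Number the walkers in the order of their pens, breaking ties arbitrarily. Their values then form a vector $x\in\mathbb F^m$. We call its coordinates *registers*, so register $j=(\nu,c)$ is coordinate $c$ of walker $\nu$. The vector $x^0$ is the initial value of $x$. The event $\mathcal E$ says that the walkers start in rooms of distinct pens.

To change a register, a walker must pass a gate and then a hub. Passing the gate gives the agent warning, and the hub makes the next value unpredictable.

### 4.2 Reading the walkers

The roadmap cannot observe the walkers. It can, however, make the agent declare their positions and then drive through all the places declared empty. We use two more kinds of vertex sets.

- $U(r)$ consists of $\mathrm{Room}(r)$ and its $k$ corridors, from the door to the gates inclusive.
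- $U(r,c)$ consists of the hub of the line through $r$ in direction $c$, all corridors of that hub, and $U(r')$ for every $r'$ on the line.

In a *scan*, the agent goes through the pens in order. It declares exactly $N$ of them occupied, and declares a value $r$ for each occupied pen on reaching it. Each pen receives an *exempt set*. This set is empty if the pen is declared empty, and is otherwise given by Algorithm 1. The agent must then make two successive passes, each visiting every vertex of the pen outside the exempt set and none inside it. During a scan, the roadmap retains the declared values of at most three specified registers.

For $k=1$, the non-exempt part of a pen is either empty, or connected and containing the hub. A pass is then a depth-first tour from the service road, so the agent moves at unit speed.

### 4.3 Carrying a claim across changes

The roadmap stores a stage $i$ and an element $y$, which represent the claim $y=f_i(x)$. Initially $i=0$, and the first action chooses $y=y_0\in Y$.

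It may also store one *ticket* $(j,a,g,i')$. The ticket permits register $j$, currently equal to $a$, to change. It commits the agent to $g$ as the restriction $f_{i'}|_{x,j}$.

Time is divided into rounds. The agent chooses at the start of each round whether it is *open* or *closed*. An open round is available only while a ticket is held, and initially none is held.

> **Algorithm 1** One round of the roadmap
>
> *Open round*, with a ticket for $j=(\nu,c)$. Make one scan, with exempt set $U(r,c)$ for walker $\nu$ and $U(r)$ for each other walker. Here $r$ is that walker's declared value.
>
> *Closed round.* Occupied pens have exempt set $U(r)$, except as stated in step 1.
>
> 1. Make a scan. If a ticket $(j,a,g,i')$ is held, its walker has exempt set $\mathrm{Room}(r)$ in this scan. In that case let $b$ be the declared value of register $j$, set $(i,y)\leftarrow(i',g(b))$ if $b\ne a$, and discard the ticket.
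> 2. The agent names a register $j$, and a scan reads its declared value $a$. The agent may take a ticket $(j,a,g,i')$ with $\deg g\le d$, provided that either
>    - $i'=i$ and $g(a)=y$, or
>    - $i'=i+1\le M$, $j=j_{i+1}$ and $O_{i+1}(a,g)=y$.
> 3. Evaluate $f_M$ on the declared values, using one scan per factor. If $i=M$ and the result equals $y$, enter an absorbing *shelter* located outside $G$.

By waiting outside $G$, we give all rounds the same length $\tau$. This length is polynomial in $\Lambda$ and $|V|$ and does not depend on $p$. Finally, set

$$p=\frac{\delta}{4\tau N^2\Delta^2KAL},\qquad T_0=\frac{KAL}{p}.$$

Rounds $0,\dots,\lceil T_0/\tau\rceil$ follow Algorithm 1. An agent that is not yet sheltered must play one last round, a scan in which every exempt set is empty. The horizon is $T=(\lceil T_0/\tau\rceil+2)\tau\le2T_0$.

A roadmap node records the time, the claim, the ticket, the current pen's declaration, and a constant number of counters and field elements. Hence the instance has the size and construction time stated in Theorem 4.

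## 5 Related Work

### 5.1 Hardness of planning under uncertainty

*Games against nature.* Papadimitriou [2] proved dynamic graph reliability PSPACE-hard, and Condon et al. [3] proved hardness of approximation. There, the failure probabilities of edges depend on the agent's position. The PSPACE-hard stochastic programs of Dyer and Stougie [4] also have decision-dependent distributions. In the Canadian traveller problem [5], the route determines what is observed. Kemisetti et al. [9] recently used that problem to prove an exact version of stochastic safe-interval planning PSPACE-hard.

*Uncontrolled environments.* The closest model we know is that of Akrida et al. [10], in which fully observed edges appear and disappear independently. They prove that the exact value of the best routing policy is #P-hard when each edge has its own law with memory at least three. In our obstacle model, we obtain PSPACE-hardness with almost the largest possible additive gap, from one common reversible chain in equilibrium.

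*Interactive proofs.* The algebraic verification is due to Lund et al. [6] and Shamir [7], and we use Shen's degree reduction [8]. Moving a claim along a line is a standard device in that literature. Theorem 2 uses the worst-case to average-case reduction of Sudan et al. [11]. Our contribution is to run such a protocol when independent stationary walkers keep overwriting the challenges and can be tested only through collisions.

### 5.2 Efficient approximations

*Decomposition.* Besides the threat sum of [1], low-dimensional safety computations are combined in reachability analysis [12] and in composite barrier functions [13]. Corollary 1 limits what any polynomial-time method of this kind can promise in our model.

*Sampling.* Sparse sampling [14] has a cost independent of the number of states but exponential in the horizon. For optimal stopping of an uncontrolled process with bounded costs, Goldberg and Chen [15] reach any fixed additive accuracy in time polynomial in the horizon. By Theorem 1, this does not extend to steering on a roadmap unless $\mathrm{BPP}=\mathrm{PSPACE}$.

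## 6 Conclusion

Independence of the obstacles makes it cheap to bound the threat of a policy that ignores them. For an agent on a general roadmap, we have shown that approximating the least threat nevertheless remains PSPACE-hard, even among identical stationary random walkers. Under standard complexity assumptions, a guarantee for efficient reconnaissance must therefore use further properties of the workspace or the vehicle. Our construction relies on slow walkers and on hubs from which many rooms are almost equally likely. The complexity of reconnaissance among walkers in an open room remains unresolved.

# Appendix

## A Estimates for the Walkers

For the analysis, we let the walkers run forever and let the agent continue until time $T$, regardless of collisions. Round $\rho$ comprises the $\tau$ steps from time $\rho\tau$ to time $(\rho+1)\tau$.

**Lemma 1.** *From any hub vertex, each door is the first door reached with probability at most $2/q$.*

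*Proof.* The hub and its corridors form a tree with $q$ doors as leaves. Let $z_r$ be the hub end of the corridor to door $r$. Fix one door $r_0$, and let $u$ be the probability of reaching it first. Then $u$ is the voltage for unit edge conductances, with value $1$ at that door and $0$ at the others. It is linear along corridors, so conservation of current gives

$$\frac{1-u(z_{r_0})}{L}=\sum_{r\ne r_0}\frac{u(z_r)}L.$$

Thus $\sum_r u(z_r)=1$, and $u\le1/q$ somewhere on the hub. Each hub edge carries at most the total current, which is at most $1/L$. So $u$ varies by at most $2q/L\le1/q$ along the hub. ∎

An *alarm* occurs when a walker that has visited a room reaches a gate for the first time since its latest visit to a room. The period from an alarm until that walker next reaches a door is an *excursion*.

**Lemma 2.** *The expected total number of alarms by time $T$ is at most $4mK$.*

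*Proof.* Associate each alarm with the walker's last step from a door into a corridor. By stationarity, a given walker makes such a step at a given time with probability at most $kp/A$. By gambler's ruin, it then reaches the gate before the door with probability $1/(L-2)\le2/L$. The expectation is therefore at most $NT\cdot2kp/(AL)\le4mK$. ∎

An excursion of walker $\nu$ *changes* register $(\nu,c)$ if it begins in a corridor of a hub of direction $c$ and ends at a different door from the one last visited. Put $\sigma_0=0$. Let $\sigma_i$ be the end of the first excursion that begins after $\sigma_{i-1}$ and changes register $j_i$.

**Lemma 3.** $\mathbb E\,\sigma_M\le7kMAL/p$.

*Proof.* We first bound hitting times. Let $Z$ be a set of vertices reachable from $v\notin Z$, and let $C$ be the component of $G-Z$ containing $v$. Then

$$\mathbb E_v[\text{time to hit }Z]\le|C|\operatorname{dist}(v,Z)/p.\tag{3}$$

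To see this, let $\Gamma$ be the Green function of the walk killed on $Z$. Symmetry gives $\Gamma(v,v')=\Gamma(v',v)\le\Gamma(v,v)$. Also $\Gamma(v,v)$ is $1/p$ times the effective resistance from $v$ to $Z$ for unit conductances [16, Chapter 9]. That resistance is at most the distance. Summing over $v'\in C$ proves (3).

By (2) and (3), the expected time to reach a door is at most $2wA/p\le AL/p$ from a room. From a hub or corridor it is at most $(2qL)(2L)/p\le AL/p$. From a door, the expected time to reach a hub is at most $(A+kL)L/p\le2AL/p$.

Starting at a door, let a *cycle* last until the walker has reached a hub and then a door. Its expected length is at most $3AL/p$. By symmetry, the hub has direction $c$ with probability $1/k$. By Lemma 1, the final door then differs from the first with probability at least $1-2/q\ge1/2$. So, given the past, each cycle changes a specified register of that walker with probability at least $1/(2k)$.

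From time $\sigma_{i-1}$, wait until the walker holding $j_i$ is at a door, and then count cycles. The strong Markov property gives $\mathbb E[\sigma_i-\sigma_{i-1}]\le(1+6k)AL/p\le7kAL/p$. ∎

**Lemma 4.** *Each of the following events fails with probability at most $\delta$.*

- *(E1) The walkers lie in distinct pens.*
- *(E2) All walkers start in rooms.*
- *(E3) Any two consecutive rounds contain at most one jump in total.*
- *(E4) At every alarm by time $T$, all other walkers are in rooms.*
- *(E5) $\sigma_M\le T_0$.*

*Proof.* Event (E1) fails with probability at most $N^2/B=\delta$.

For each room there are at most $k(L+1)\le2kL$ vertices outside the rooms. At any fixed time, some walker is therefore outside the rooms with probability at most $2mL/A\le8mq/w\le\delta$. This handles (E2).

By independence of the walkers and Lemma 2, (E4) fails with probability at most $4mK\cdot8mq/w\le\delta$.

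Two distinct walker-step pairs both contain jumps with probability at most $(\Delta p)^2$. There are at most $2\tau TN^2$ choices of two such pairs fewer than $2\tau$ steps apart. So (E3) fails with probability at most $4\tau N^2\Delta^2KAL\,p=\delta$.

Finally, Lemma 3 and Markov's inequality show that (E5) fails with probability at most $7kM/K=\delta$. ∎

## B Proof of Theorem 4

**Part (a).** Consider the following policy. It announces $y_0=f_0(x^0)$ and always declares the true pens and values. It plays closed rounds and takes no ticket until an alarm occurs.

Suppose walker $\nu$ raises an alarm in a corridor of a hub of direction $c$, and put $j=(\nu,c)$. The policy makes the next round closed and takes a ticket for $j$ in it. It chooses $i'=i+1$ if $i<M$ and $j=j_{i+1}$, and $i'=i$ otherwise. It sets $g=f_{i'}|_{x,j}$. It then plays open rounds, up to and including the round in which the excursion ends. The following round is closed and discards the ticket.

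Assume (E1)–(E5), which hold together with probability at least $1-5\delta=1-\varepsilon$. If they fail, the policy may act arbitrarily.

*Tickets never conflict.* By (E4), no other alarm occurs during an excursion. By (E3), none occurs in the rest of the round in which the excursion ends, or in the following round.

*No scan causes a collision.* A walker with value $r$ that is not on an excursion lies in $U(r)$. After an alarm, (E3) keeps it at the gate, which belongs to $U(r)$, until the end of the round in which the ticket is taken. During the open rounds it stays in $U(r,c)$. On reaching a door, it stays there until the end of the next round, again by (E3). Hence it is in its room for step 1 of that round. In every scan, then, each walker stays in its exempt set, which the agent does not enter.

*The claim stays true.* Suppose $y=f_i(x)$ when a ticket is needed. The chosen ticket is allowed, because $f_i|_{x,j}(a)=f_i(x)$ in one case and by Definition 1 in the other. If the register returns to $a$, neither $x$ nor the claim changes. Otherwise $g(b)$ is the value of $f_{i'}$ at the new vector.

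*The agent finishes in time.* By induction on $i$, the stage is at least $i$ once the ticket for the excursion ending at $\sigma_i$ has been discarded, unless the agent is already sheltered. By (E5), stage $M$ is reached by round $\lceil T_0/\tau\rceil$. Step 3 of the round in which it is reached puts the agent in the shelter.

**Part (b).** Fix any policy. Call a walker *settled* if it has visited a room and has visited no hub since its latest visit to a room. A *release* is the arrival of a settled walker at a hub. Each release is preceded by its own alarm.

Consider a release of walker $\nu$, by time $T$, at a hub of direction $c$. Let $x$ be the register vector at that moment. Call the release *lucky* if all of the following hold:

- the agent holds a ticket $(j,a,g,i')$ with $j=(\nu,c)$;
- $g$ differs from $g^*=f_{i'}|_{x,j}$;
- coordinate $c$ of the next door reached is an element $b$ with $g(b)=g^*(b)$.

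The polynomials $g$ and $g^*$ are determined at the release, and if they are distinct they agree at no more than $d$ points. The agent does not influence the walkers. By the strong Markov property and Lemma 1, each release is thus lucky with conditional probability at most $2d/q$. By Lemma 2 and (1),

$$\Pr[\text{some release is lucky}]\le8dmK/q\le\delta.$$

Now assume that (E1)–(E3) hold, that no release is lucky, and that there is no collision. We show that $y_0=f_0(x^0)$. This proves (b), since $\mathcal E$ is the intersection of (E1) and (E2), and the exceptional events have total probability at most $4\delta\le\varepsilon$.

*Step 1: in every scan, each walker is in its pen's exempt set at some time.* By (E3), one of the two passes through its pen contains no jump. The walker stands still during that pass, and would be hit if it were not exempt.

It follows that all $N$ occupied pens are declared occupied, so the declared order of the walkers is the true one. It also follows that the last round is never played. The agent therefore reaches the shelter.

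*Step 2: declarations in closed rounds are true.* Let the *territory* of $r$ be its room together with the interior vertices of its corridors. The territories are the components of the pen with its hubs removed. A settled walker is in the territory of its value.

The sets $U(r)$ and $\mathrm{Room}(r)$ are at distance at least two from every hub, and a round contains at most one jump. By Step 1, a walker assigned either set stays in the territory of $r$ for the entire round. Likewise, a walker assigned $U(r,c)$ visits no hub in that round except the one contained in $U(r,c)$.

All walkers are initially settled, and we proceed by induction over rounds. A walker not named in the ticket held at the start of a round stays settled throughout that round and keeps its value. Its declarations equal that value.

The walker named in the ticket may be released during open rounds, but only at hubs in the ticket's direction. So only the ticket's register can change. In the next closed round, this walker visits its declared room during step 1 and stays in that room's territory throughout. It is then settled again, and all its declarations in that round equal its value at the end of the round.

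Write $x^\rho$ for the register vector at the end of a closed round $\rho$. Round $0$ is closed, and this notation agrees with the initial vector $x^0$. We have shown that all declarations in round $\rho$ agree with $x^\rho$. If $\rho'$ is the next closed round, then $x^{\rho'}$ can differ from $x^\rho$ only in the register of a ticket taken in round $\rho$.

*Step 3: a false claim stays false.* Suppose that $y\ne f_i(x^\rho)$ after step 1 of round $\rho$. If no ticket is taken, or if its register has its old value in round $\rho'$, then neither the claim nor the vector changes.

Otherwise a ticket $(j,a,g,i')$ is taken, and the new value is some $b\ne a$. Put $g^*=f_{i'}|_{x^\rho,j}$.

- If $i'=i$, then $g(a)=y\ne f_i(x^\rho)=g^*(a)$.
- If $i'=i+1$, then $O_{i+1}(a,g)=y\ne f_i(x^\rho)=O_{i+1}(a,g^*)$.

In both cases $g\ne g^*$.

Since the register changed, its walker was released between the two closed rounds. Consider the last such release. The ticket was held, the other registers agreed with $x^\rho$, and the next door gave register $j$ the value $b$. The release was not lucky, so $g(b)\ne g^*(b)=f_{i'}(x^{\rho'})$. The updated claim is false.

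Consequently, if $y_0\ne f_0(x^0)$, the claim is false after step 1 of every closed round. By Step 2, the evaluation of $f_M$ in Algorithm 1 is correct, so the agent never enters the shelter. This contradicts Step 1. ∎

## C Proofs of Theorem 1 and Corollary 1

We recall Shen's chain [8]. Take a quantified Boolean formula in prenex form, possibly with free variables. By adding innermost existential variables, we may assume that its matrix is a CNF with at most three literals per clause. We may also assume that each variable occurs at most three times. To arrange this, replace its occurrences by fresh innermost existential copies, and tie these to the original by a cycle of implications. Let $m$ be the resulting number of variables.

Represent literals by $x_j$ or $1-x_j$, and a clause with literals $z_t$ by $1-\prod_t(1-z_t)$. The product of the clauses has degree at most three in each variable. For a polynomial $f$, write $a=x_j$ and $g=f|_{x,j}$, and define

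$$\mathrm{Lin}_jf=(1-a)g(0)+a\,g(1),\qquad \forall_jf=g(0)g(1),\qquad \exists_jf=1-(1-g(0))(1-g(1)).$$

Start from the product of the clauses and apply $\mathrm{Lin}_1,\dots,\mathrm{Lin}_m$. Then process the quantifiers from the inside out, following each quantifier operator by $\mathrm{Lin}_1,\dots,\mathrm{Lin}_m$.

Linearization preserves values on Boolean points and raises no degree. Quantifier operators act only on multilinear polynomials, so they give degree at most two in each variable. In reverse order, the resulting polynomials form a chain with $d=3$ and $M\le m(m+2)$. The polynomial $f_0$ is multilinear, depends only on the free variables, and equals the formula's truth value on Boolean inputs.

*Proof of Theorem 1.* By decreasing $\varepsilon$, we may assume that $1/\varepsilon$ is an integer. Deciding a formula without free variables is PSPACE-hard [17]. For such a formula, $f_0$ is the constant $1$ if the formula is true and $0$ otherwise.

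Choose a prime $q$ of polynomial magnitude satisfying (1), and apply Theorem 4 with $k=1$ and $Y=\{1\}$. This takes polynomial time and gives a planar instance. A true formula gives $D^*\le\varepsilon$ by (a), and a false one gives $D^*\ge1-\varepsilon$ by (b). ∎

*Proof of Corollary 1.* A certificate system as in (i) would accept exactly the images of true formulas, which puts PSPACE in NP.

Given a controller as in (ii), simulate $O(\varepsilon^{-2})$ episodes on the constructed instance. Its survival probability is at least $2\varepsilon$ for a true formula. For a false formula, every policy survives with probability at most $\varepsilon$. The simulation distinguishes these cases with bounded error. ∎

## D Proof of Theorem 2

We use the polynomial reconstruction theorem of Sudan, Trevisan and Vadhan [11], in its nonuniform form. There is an absolute constant $c_1$ with the following property. Let $f:\mathbb F^m\to\mathbb F$ have total degree at most $e$, and let $\gamma>c_1\sqrt{e/q}$. If a circuit of size $S$ agrees with $f$ on at least a $\gamma$ fraction of $\mathbb F^m$, then $f$ is computed everywhere by a circuit of size polynomial in $S,m,e,q$ and $1/\gamma$.

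Fix a PSPACE-complete language. The reduction in [17] gives, in time polynomial in $\ell$, a quantified formula with $\ell$ free variables that defines the language on inputs of length $\ell$. Form its chain as in Appendix C. Take $\varepsilon=1/\ell$ and a prime $q$ of polynomial magnitude that satisfies (1) and exceeds $c_1^2m\ell^2$. Let $I_\ell$ be the instance of Theorem 4 with $k=1$ and $Y=\mathbb F$. By part (a), $D^*(I_\ell)\le1/\ell$.

Suppose that polynomial-size policies have $D(\pi_\ell)<1-2/\ell$ for all large $\ell$. By part (b),

$$\Pr[y_0=f_0(x^0)\mid\mathcal E]>1/\ell.$$

On $\mathcal E$, the initial configuration is specified by the walkers' pens, their positions within their rooms, and $x^0$. All rooms are identical, so $x^0$ is uniform on $\mathbb F^m$ and independent of the other two items. By averaging, we can fix those items and the policy's random bits while keeping the agreement above $1/\ell$.

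The map $x^0\mapsto y_0$ is now computed by a polynomial-size circuit. Since $f_0$ has total degree at most $m$, reconstruction gives polynomial-size circuits for $f_0$. On Boolean inputs they decide the language, so $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. ∎

## E Proof of Theorem 3

Consider CNFs with $v$ variables, at most three literals per clause, and at most three occurrences per variable. Under ETH, there is $\kappa>0$ such that their satisfiability cannot be decided in time $O(2^{\kappa v})$. This follows from the sparsification lemma [18] and the copying of variables used in Appendix C.

Assume again that $1/\varepsilon$ is an integer. Fix $N$, take such a formula with $v$ large, and put

$$\lambda=\lfloor\tfrac12\log_2v\rfloor,\qquad k=\lceil v/(N\lambda)\rceil,\qquad m=Nk.$$

Add unused variables until there are $m\lambda$, and divide them into $m$ blocks of $\lambda$.

Let $q\in[v^5,2v^5]$ be prime. Identify the assignments of a block with $H=\{0,\dots,2^\lambda-1\}\subseteq\mathbb F$. By interpolation, each bit of a block is a polynomial of degree less than $2^\lambda$ on $H$. Substitute these polynomials into the product of the clauses, and call the result $f_m$. Each factor depends on at most three registers, and the degree in each register is at most $d=3\lambda2^\lambda$. Define

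$$f_{i-1}(x)=\sum_{h\in H}f_i|_{x,i}(h),\qquad i=m,\dots,1.$$

This is a chain with $M=m$. Its first polynomial is the constant $2^{m\lambda-v}Z \bmod q$, where $Z$ is the number of satisfying assignments of the original formula.

For large $v$ we have $d,m\le v$, so (1) holds. Apply Theorem 4 with $Y=\{0\}$. The instance has $N$ walkers. It satisfies $D^*\le\varepsilon$ if $q$ divides $Z$, and $D^*\ge1-\varepsilon$ otherwise. Moreover,

$$k\log_2q=(10+o(1))\,v/N,\qquad d\log_2q=o(v).$$

So for large $v$, its size and construction time are at most $2^{Cv/N}$, where $C$ is an absolute constant.

For large $v$, the interval $[v^5,2v^5]$ contains at least $v+1$ primes. Since $0\le Z\le2^v$, we have $Z=0$ exactly when $v+1$ chosen primes from this interval all divide $Z$. An $O(n^{\alpha N})$ algorithm for the gap problem would therefore decide satisfiability in time

$$v^{O(1)}\left(2^{Cv/N}+2^{C\alpha v}\right).$$

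With $\alpha=\kappa/(2C)$ and $N\ge2C/\kappa$, this contradicts ETH. ∎
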